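\documentclass[leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\uno}{\mathbf 1}
\newcommand{\vol}{\mathrm{vol}}
\renewcommand{\bar}{\overline}

\title{Exact nonlinear relaxation of modularity via sign vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \textit{leading module} of a network is a set of nodes that maximizes the modularity function $Q$. Tudisco, Mercado and Hein proved that this combinatorial problem has an exact relaxation: a Rayleigh quotient of their nonlinear modularity operator has maximum value $2\max Q$. The known proofs expand a vector along its chain of level sets by means of the Lov\'asz extension. We give a proof that consists of one inequality, obtained by subtracting from a maximizer a small multiple of its sign vector. The same step evaluates the quotient which those authors associate with the normalized modularity. It shows that their companion identity for that measure is false as stated, already on the path with five nodes. We prove the correct formula and determine the sharp size of the discrepancy.
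\end{abstract}

\section{Introduction}
The subject of this paper is the equivalence between a discrete and a continuous formulation of community detection. Informally, a community is a group of nodes with more internal connections than chance would explain. The modularity function $Q$ of Newman and Girvan \cite{NG} measures this excess, and a set on which $Q$ is largest is called a leading module.

Maximizing modularity is NP-hard \cite{Brandes}, and it is common to replace sets by real vectors. The linear spectral method \cite{Newman} does so with a quadratic form, and obtains an upper bound for the optimum. Other formulations use the total variation, see e.g.\ \cite{Hu,Boyd} for modularity and \cite{HS} for balanced cuts. Tudisco, Mercado and Hein \cite{TMH} introduced a nonlinear modularity operator $\M$ with two Rayleigh quotients, $r_\M^*$ and $r_\M$. Their main theorem \cite[Theorem~3.7]{TMH} says that nothing is lost in passing from $Q$ to $r_\M^*$, as $\max r_\M^*=2\max Q$.

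The original proof identifies the numerator of $r_\M^*$ with the Lov\'asz extension of $Q$ and then estimates that extension. Cristofari, Rinaldi and Tudisco \cite[Theorem~1]{CRT} gave a simpler and self-contained version, which is the simplest published proof we know. Jost and Zhang \cite[Section~4.8]{JZ} obtain the result from a general principle for Lov\'asz extensions. All three arguments rest on the expansion of the total variation over the level sets of a vector.

Here we prove the theorem, in full generality, without that expansion. We take a maximizer and move its positive and nonpositive entries slightly towards each other. Numerator and denominator both change linearly, and comparing the two changes gives the result.

The same step applies to $r_\M$. According to \cite[Theorem~3.9]{TMH}, which is quoted in \cite[Section~4.8]{JZ}, twice the maximum of $r_\M$ over vectors of mean zero equals the largest normalized modularity of a bi-partition. We show that this identity is false in general, and that it becomes true when bi-partitions are replaced by pairs of disjoint sets. We are not aware of an earlier correction.

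Perturbing an extremal vector is a familiar idea in this area. Chang \cite[Section~3]{Chang} deforms eigenvectors of the $1$-Laplacian into vectors that are constant on nodal domains, and Jost and Zhang \cite[Theorem~D]{JZ} obtain eigenvectors with entries in $\{-1,0,1\}$ for general disjoint-pair Lov\'asz extensions. Closest to our argument is the work of Andrade and Dahl \cite[Theorem~3.2]{AD}, amended and extended to maxima in \cite[Lemma~2 and Theorem~1]{FG}. These papers prove the analogue of our Theorem~\ref{thm:norm} for the cut function of an unweighted graph, by shifting entries of an optimal vector so as to reduce the number of its distinct values. Our simplification lies in the direction of the perturbation: we move along the candidate optimizer itself, so that no such reduction is needed.

Section~\ref{sec:mod} recalls the definitions. Section~\ref{sec:exact} contains the proof of the main theorem and the formula for $r_\M$. In Section~\ref{sec:gap} we give the counterexample, bound the gap, and show how a different denominator restores exactness.

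\subsection{Notation}
We follow \cite{TMH}. The graph $G=(V,E)$ is undirected, $V=\{1,\dots,n\}$, and the weight $w(ij)=w(ji)$ is positive on edges and zero otherwise. The degrees are $d_i=\sum_j w(ij)$, and the nodes carry an arbitrary positive measure $\mu$. For $A\subseteq V$ we put $\vol(A)=\sum_{i\in A}d_i$ and $\mu(A)=\sum_{i\in A}\mu_i$, and we assume $\vol(V)>0$. The complement of $A$ is $\bar A$, its characteristic vector is $\uno_A$, and
$$
v_A=\uno_A-\uno_{\bar A},\qquad \uno=\uno_V\, .
$$
Finally, $\langle x,y\rangle_\mu=\sum_i\mu_ix_iy_i$, $\|x\|_{1,\mu}=\sum_i\mu_i|x_i|$ and $\|x\|_\infty=\max_i|x_i|$.

\section{Modularity and its Rayleigh quotients}\label{sec:mod}
The modularity of $A\subseteq V$ is
$$
Q(A)=\sum_{i,j\in A}w(ij)-\frac{\vol(A)^2}{\vol(V)}=-\sum_{i,j\in A}c_{ij},
\qquad\text{where}\quad c_{ij}=\frac{d_id_j}{\vol(V)}-w(ij)\, .
$$
The matrix $(c_{ij})$ is symmetric and its $i$-th row sums to $d_i-d_i=0$. Hence
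\begin{equation}\label{eq:cut}
Q(A)=\sum_{i\in A,\ j\in\bar A}c_{ij}\, .
\end{equation}
In particular $Q(A)=Q(\bar A)$. For $A\neq\varnothing$ let $Q_\mu(A)=Q(A)/\mu(A)$. The bi-partition $\{A,\bar A\}$ has modularity and normalized modularity
$$
q(A)=\frac{2\,Q(A)}{\mu(V)},\qquad
q_\mu(A)=Q_\mu(A)+Q_\mu(\bar A)=\frac{\mu(V)\,Q(A)}{\mu(A)\mu(\bar A)}\, .
$$
Their maxima over $A$ are denoted by $q(G)$ and $q_\mu(G)$. In the normalized case it is understood that $n\geq2$ and $A\neq\varnothing,V$.

\subsection{The nonlinear operator}
Let $\Phi(s)=\{\mathrm{sign}(s)\}$ for $s\neq0$ and $\Phi(0)=[-1,1]$. The nonlinear modularity operator assigns to $x\in\RR^n$ the set $\M(x)$ of vectors $y$ with $\mu_iy_i=\sum_jc_{ij}z_{ij}$, for some $z_{ij}=-z_{ji}\in\Phi(x_i-x_j)$. All these vectors give the same value of $\langle x,y\rangle_\mu$, namely
$$
f(x)=\langle x,\M(x)\rangle_\mu=\sum_{i<j}c_{ij}\,|x_i-x_j|\, .
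$$
The two Rayleigh quotients and their maxima are
\begin{align*}
r_\M^*(x)&=\frac{f(x)}{\|x\|_\infty}, & \lambda_1(r_\M^*)&=\max_{x\neq0}\,r_\M^*(x),\\
r_\M(x)&=\frac{f(x)}{\|x\|_{1,\mu}}, & \lambda_1^\bot(r_\M)&=\max_{x\neq0,\ \langle x,\uno\rangle_\mu=0}r_\M(x)\, .
\end{align*}
Both maxima are attained, since the quotients are continuous on the unit sphere and invariant under scaling.

\section{Exact relaxation via sign vectors}\label{sec:exact}
We treat the two quotients in turn. The only property of $Q$ that the two proofs use is \eqref{eq:cut}.

\subsection{The leading module}
The following is \cite[Theorem~3.7]{TMH}. Its last sentence is an addition which the proof gives for free.

\begin{theorem}\label{thm:main}
For every $A\subseteq V$ we have $r_\M^*(v_A)=2\,Q(A)=\mu(V)\,q(A)$, and
$$
\lambda_1(r_\M^*)=2\max_{A\subseteq V}Q(A)=\mu(V)\,q(G)\, .
$$
If $x$ is any maximizer of $r_\M^*$, then $\{i:x_i>0\}$ is a leading module.
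\end{theorem}

\begin{proof}
Write $\lambda=\lambda_1(r_\M^*)$. Two entries of $v_A$ differ by $2$ across the cut $\{A,\bar A\}$ and are equal otherwise. So \eqref{eq:cut} gives $2\,Q(A)=r_\M^*(v_A)\leq\lambda$ for every $A$.

Now let $x$ be a maximizer with $\|x\|_\infty=1$, let $A=\{i:x_i>0\}$, and let $2t$ be the smallest nonzero $|x_i|$. Passing from $x$ to $x-tv_A$ shortens each distance $|x_i-x_j|$ across the cut by $2t$, as these distances are at least $2t$, and leaves the other distances unchanged. It lowers the norm to $1-t$, as each nonzero $|x_i|$ drops by $t$ and each zero entry becomes $t\leq1-t$. Therefore
\begin{equation}\label{eq:step}
\lambda-2t\,Q(A)=f(x-tv_A)\leq\lambda\,(1-t)\, ,
\end{equation}
that is, $\lambda\leq2\,Q(A)$.
\end{proof}

\subsection{On the relation with earlier proofs and formulations}
The proofs in \cite{TMH,CRT} sort the entries of $x$, so that $x_1\leq\dots\leq x_n$, and go through the identity
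\begin{equation}\label{eq:lovasz}
f(x)=\sum_{k=1}^{n-1}(x_{k+1}-x_k)\,Q(\{i:x_i\geq x_{k+1}\})\, .
\end{equation}
This is deduced from quoted properties of the Lov\'asz extension in \cite[Proposition~3.4 and Remark~3.5]{TMH}, and proved by rearranging a triple sum in \cite[Lemmas~1 and~2]{CRT}. A second step then bounds the right-hand side. Inequality \eqref{eq:step} replaces both steps. It involves a single cut, and it needs no sorting, no extension of set functions, and no exchange of sums or integrals. The saving comes from looking only at a maximizer; \eqref{eq:lovasz} remains the natural tool for rounding vectors that are not optimal.

The theorem is also stated in the literature in two other forms, which we recover for completeness.

\begin{remark}[Box constraints]
Since $\lambda_1(r_\M^*)\geq2\,Q(\varnothing)=0$, this number is the maximum of $f$ on $[-1,1]^n$. For $a,b>0$, the map $x\mapsto\frac{a+b}2x+\frac{b-a}2\uno$ sends this cube onto $[-a,b]^n$ and multiplies $f$ by $\frac{a+b}2$. Thus the maximum of $f$ on $[-a,b]^n$ is $(a+b)\max Q$, which is \cite[Theorem~1]{CRT}.
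\end{remark}

\begin{remark}[Eigenvalues]
Let $\Psi$ be the subdifferential of $\|\cdot\|_\infty$ and let $D_\mu=\mathrm{diag}(\mu_i)$. The eigenvalue problem of $r_\M^*$ is $0\in D_\mu\M(x)-\lambda\Psi(x)$, $x\neq0$. (The factor $D_\mu$ accounts for the weighted scalar product; it is not displayed in \cite{TMH}.) Its largest eigenvalue is $\lambda_1=\lambda_1(r_\M^*)$. Indeed, taking the Euclidean product with $x$ shows that any eigenpair has $\lambda=r_\M^*(x)\leq\lambda_1$. Conversely, write $f=f_+-f_-$, where the convex functions $f_+$ and $f_-$ collect the terms with $c_{ij}>0$ and $c_{ij}<0$. The convex function $h=\lambda_1\|\cdot\|_\infty+f_-$ satisfies $h\geq f_+$, with equality at a maximizer $x$, so $\varnothing\neq\partial f_+(x)\subseteq\partial h(x)$. The subdifferential of a sum of finite convex functions on $\RR^n$ is the sum of their subdifferentials \cite[Theorem~23.8]{Rock}. Hence
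$$
0\in\partial f_+(x)-\partial f_-(x)-\lambda_1\Psi(x)=D_\mu\M(x)-\lambda_1\Psi(x)\, .
$$
\end{remark}

\subsection{The normalized quotient}
For $r_\M$ the perturbation has to preserve the mean, so we rescale the positive and negative parts of the sign vector. The first assertion below is the first assertion of \cite[Theorem~3.9]{TMH}. Formula \eqref{eq:pairs} replaces the identity $2\lambda_1^\bot(r_\M)=q_\mu(G)$ stated there.

\begin{theorem}\label{thm:norm}
For every $A\neq\varnothing,V$ we have $r_\M\big(\uno_A-\frac{\mu(A)}{\mu(V)}\uno\big)=q_\mu(A)/2$, and
\begin{equation}\label{eq:pairs}
2\,\lambda_1^\bot(r_\M)=\max\big\{Q_\mu(A)+Q_\mu(B):\ A,B\neq\varnothing,\ A\cap B=\varnothing\big\}\, .
\end{equation}
If $x$ attains $\lambda_1^\bot(r_\M)$, then the sets $\{i:x_i>0\}$ and $\{i:x_i<0\}$ form an optimal pair.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_1^\bot(r_\M)$. For disjoint nonempty sets $A,B$ let
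$$
u=\frac{\uno_A}{\mu(A)}-\frac{\uno_B}{\mu(B)}\, .
$$
Then $\langle u,\uno\rangle_\mu=0$ and $\|u\|_{1,\mu}=2$. Since $A$ and $B$ are disjoint,
$$
|u_i-u_j|=\frac{|(\uno_A)_i-(\uno_A)_j|}{\mu(A)}+\frac{|(\uno_B)_i-(\uno_B)_j|}{\mu(B)}\, ,
$$
and \eqref{eq:cut} gives $Q_\mu(A)+Q_\mu(B)=f(u)=2\,r_\M(u)\leq2\lambda$. When $B=\bar A$, the vector $u$ is a positive multiple of $\uno_A-\frac{\mu(A)}{\mu(V)}\uno$, which proves the first assertion.

Now let $x$ attain $\lambda$, with $\|x\|_{1,\mu}=1$, and take $A=\{i:x_i>0\}$ and $B=\{i:x_i<0\}$. Both sets are nonempty because $x$ has mean zero. For small $t>0$ the vector $y=x-tu$ has mean zero and the same sign pattern as $x$ and $u$. Hence $\|y\|_{1,\mu}=1-2t$ and
$$
|y_i-y_j|=|x_i-x_j|-t\,|u_i-u_j|\, .
$$
Indeed, either $i$ and $j$ lie in the same one of the sets $A$, $B$, $\bar{A\cup B}$, and then $u_i=u_j$, or the three differences have the same sign. Therefore
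$$
\lambda-t\,f(u)=f(y)\leq\lambda\,(1-2t)\, ,
$$
that is, $2\lambda\leq f(u)=Q_\mu(A)+Q_\mu(B)$.
\end{proof}

\section{On the gap between $2\lambda_1^\bot(r_\M)$ and $q_\mu(G)$}\label{sec:gap}
Restricting \eqref{eq:pairs} to $B=\bar A$ gives $q_\mu(G)$. By Theorem~\ref{thm:norm}, then, $q_\mu(G)\leq2\lambda_1^\bot(r_\M)$, with equality if and only if some maximizer has no zero entry. In this section we show that the inequality can be strict, and by how much.

\subsection{The path with five nodes}
On the following graph equality fails whatever the measure.

\begin{proposition}\label{pro:path}
Let $G$ be the path with edges $12,23,34,45$ of unit weight. Then $q_\mu(G)<2\lambda_1^\bot(r_\M)$ for every positive measure $\mu$.
\end{proposition}

\begin{proof}
By \eqref{eq:cut}, $Q(S)$ equals $\vol(S)\vol(\bar S)/8$ minus the number of edges leaving $S$. The first term is at most $2$, so $Q(S)>0$ forces exactly one edge to leave $S$. An end edge gives $Q(S)=-1/8$ and an inner edge gives $Q(S)=7/8$. Thus the only sets of positive modularity are $A=\{1,2\}$, $B=\{4,5\}$ and their complements, and $q_\mu(G)=\max\{q_\mu(A),q_\mu(B)\}$. As $\mu(\bar A)>\mu(B)$,
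$$
q_\mu(A)=\frac78\Big(\frac1{\mu(A)}+\frac1{\mu(\bar A)}\Big)
<\frac78\Big(\frac1{\mu(A)}+\frac1{\mu(B)}\Big)\leq2\,\lambda_1^\bot(r_\M)\, ,
$$
and the same holds with $A$ and $B$ exchanged.
\end{proof}

For a direct check take $\mu=d=(1,2,2,2,1)$ and $x=(1,1,0,-1,-1)$. Then $\langle x,\uno\rangle_\mu=0$, $\|x\|_{1,\mu}=6$ and $f(x)=30/8-2=7/4$, so that
$$
2\,r_\M(x)=\frac7{12}>\frac7{15}=q_\mu(G)\, .
$$
This vector also locates the error in the proof of \cite[Theorem~3.9]{TMH}. Let $P$ be the projection $P(x)=x-\langle x,\uno\rangle_\mu\uno/\mu(V)$. That proof exchanges a supremum with an integral to conclude that $\|P(x)\|_{1,\mu}$ equals $\int\|P(\uno_{\{i:x_i>s\}})\|_{1,\mu}\,ds$. In general the first quantity is only bounded above by the second. For our $x$ they are $6$ and $15/2$.

\subsection{Sharp bounds}
Although $r_\M$ is not an exact relaxation of $q_\mu$, it satisfies a Cheeger-type inequality with an absolute constant.

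\begin{corollary}\label{cor:bounds}
If $q_\mu(G)\leq0$, then $2\lambda_1^\bot(r_\M)=q_\mu(G)$. If $q_\mu(G)>0$, then
$$
q_\mu(G)\leq2\,\lambda_1^\bot(r_\M)<2\,q_\mu(G)\, ,
$$
and the constant $2$ on the right cannot be lowered.
\end{corollary}

\begin{proof}
We already know that $q_\mu(G)\leq2\lambda_1^\bot(r_\M)$. Let $A,B$ be an optimal pair in \eqref{eq:pairs}. From $Q_\mu(S)=q_\mu(S)\mu(\bar S)/\mu(V)$ we get
$$
2\,\lambda_1^\bot(r_\M)\leq q_\mu(G)\,\frac{\mu(\bar A)+\mu(\bar B)}{\mu(V)}
=q_\mu(G)\Big(2-\frac{\mu(A\cup B)}{\mu(V)}\Big)\, .
$$
The last factor lies in $[1,2)$, which gives the upper bound in both cases.

For sharpness, let $G$ consist of $k\geq2$ disjoint edges of unit weight, with $\mu=d=\uno$. By \eqref{eq:cut}, $Q(S)\leq|S||\bar S|/(2k)$, with equality when no edge leaves $S$. Thus $q_\mu(G)=1$. The two ends of an edge form a set with $Q_\mu=1-1/k$, and two such sets give $2\lambda_1^\bot(r_\M)\geq2-2/k$.
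\end{proof}

\subsection{An exact relaxation of $q_\mu$}
Exactness is restored when the denominator is replaced by
$$
g(x)=\frac1{\mu(V)}\sum_{i<j}\mu_i\mu_j\,|x_i-x_j|\, .
$$
This is an instance of a known principle for quotients of Lov\'asz extensions, see \cite{HS} and \cite[Theorem~A and Section~4.8]{JZ}. We include it because the step \eqref{eq:step} proves it as well.

\begin{proposition}
The maximum of $f(x)/g(x)$ over nonconstant $x\in\RR^n$ is $q_\mu(G)$.
\end{proposition}

\begin{proof}
The quotient is invariant under scaling and under adding constants, so it attains its maximum $\lambda$ at some $x$ with $\|x\|_\infty=1$ and mean zero. For $A\neq\varnothing,V$ we have $g(v_A)=2\mu(A)\mu(\bar A)/\mu(V)$, hence $q_\mu(A)=f(v_A)/g(v_A)\leq\lambda$. Now choose $A$ and $t$ as in the proof of Theorem~\ref{thm:main}; then $A\neq\varnothing,V$. The distances change as they did there, and $f\leq\lambda g$ on all of $\RR^n$, so
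$$
f(x)-t\,f(v_A)=f(x-tv_A)\leq\lambda\,g(x-tv_A)=\lambda\,g(x)-t\lambda\,g(v_A)\, .
$$
Since $f(x)=\lambda g(x)$, this gives $\lambda\leq f(v_A)/g(v_A)=q_\mu(A)$.
\end{proof}

\section{Conclusions}
Moving a maximizer along its own sign pattern has three consequences: (a) the exact relaxation theorem of \cite{TMH} for the modularity follows from the single inequality \eqref{eq:step}; (b) the signs of any maximizer of $r_\M^*$ identify a leading module, with no search over thresholds; (c) the maximum of $r_\M$ over vectors of mean zero selects the best pair of disjoint sets, which need not cover the graph, and it overestimates a positive $q_\mu(G)/2$ by a factor smaller than $2$. The convergence analysis of the generalized RatioDCA method in \cite{TMH} is independent of these identities and has not been considered here.

\end{document}
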